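\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wo}[1]{\widetilde{\mathcal{O}}\left(#1\right)}
\newcommand{\Ea}{\mathcal{E}^{actor}_{app}}
\newcommand{\Ec}{\mathcal{E}^{critic}_{app}}
\newcommand{\tmix}{\tau_{mix}}
\newcommand{\Tm}{T_{\max}}
\DeclareMathOperator{\dist}{dist}

\title{Short Proofs of Global Optimality for\\
Average Reward Multi-level Actor-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
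For average-reward reinforcement learning, \citet{patel2024} bound the
optimality gap of Multi-level Actor-Critic (MAC) by approximation errors plus
$\widetilde{\mathcal O}(\sqrt{\tmix}\,T^{-1/4})$. Their argument combines a
Kullback--Leibler potential with separate rate theorems for the actor, the
critic and the reward tracker. We derive their theorem from the Bellman
equation in a few lines. As \citet{naskar2026} discovered, its hypotheses put
every policy within the approximation error of the optimum. We obtain this
from one gradient step in place of Ekeland's variational principle. We then
give a short, self-contained proof of the rate in a form that does not rely on
this degeneracy. One potential, built from the distance to the graph of the
critic's fixed point, replaces all three rate theorems. This second result
uses the standard critic conditions and a different actor stepsize, and an
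example shows that it is false for the original stepsize.
\end{abstract}

\section{Introduction}

An average-reward learner needs expectations under a stationary distribution,
but it sees only a correlated trajectory. The mixing time $\tmix$ measures the
resulting loss, and many policy gradient methods take it as an input
\citep{bai2024}. The MAC algorithm of \citet{suttle2023} avoids this by using
rollouts of random length. Theorem~1 of \citet{patel2024} states that, after
$T$ updates with rollout cap $\Tm$,
\begin{equation}\label{eq:target}
\begin{split}
J^*-\frac1T\sum_{t=1}^T\E J(\theta_t)\le{}&\sqrt{\Ea}+\Ec
+\wo{\frac{\sqrt{\tmix\Tm}\,\log\Tm}{T^{1/2}}}\\
&+\wo{\frac{\sqrt{\tmix\log\Tm}}{T^{1/4}}}
+\wo{\sqrt{\frac{\tmix\log\Tm}{\Tm}}},
\end{split}
\end{equation}
where $\Ea$ and $\Ec$ are the approximation errors of the actor and the critic.

We know of two routes to \eqref{eq:target}. The original one follows the
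algorithm and is long. The other is implicit in \citet{naskar2026}, who show
that a transfer error bound and Fisher non-degeneracy, imposed at every
parameter, force $J^*-J(\theta)\le\sqrt{\Ea}$ for all $\theta$. That route is
short, but it gives no information about learning. We simplify both routes
(Table~\ref{tab:proofs}).
\begin{itemize}
\item Theorem~\ref{thm:main} proves \eqref{eq:target} under its original
hypotheses and for all stepsizes, using only the Bellman equation and
elementary calculus. The underlying observation belongs to \citet{naskar2026}.
Our gain over their argument is confined to one step, the removal of Ekeland's
principle.
\item Theorem~\ref{thm:local} obtains the same rate when the transfer and
Fisher conditions hold only where the iterates go. This is the larger
simplification. Its proof telescopes a single inequality and needs no separate
rate for the critic or the tracker.
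\item Proposition~\ref{prop:step} shows why Theorem~\ref{thm:local} changes
the actor stepsize: with the original schedule the actor barely moves.
\end{itemize}
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:problem} fixes
the model and the algorithm, and Section~\ref{sec:analysis} states the results
and proves \eqref{eq:target} in full. The appendices concern only
Theorem~\ref{thm:local} and Proposition~\ref{prop:step}.

\begin{table}[t]
\centering\small
\caption{Ingredients of the proofs. The last row also assumes the critic
conditions of Assumption~\ref{as:critic} and takes
$\alpha_t=c(1+t)^{-1/2}$.}\label{tab:proofs}
\vspace{2mm}
\begin{tabular}{lp{10.5cm}}
\toprule
Reference & Ingredients\\
\midrule
\citet{patel2024} & KL potential, actor rate, critic rate, tracker rate,
AdaGrad inequality, moments of the multi-level estimator\\
\citet{naskar2026} & gradient domination, Ekeland's principle\\
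Theorem~\ref{thm:main} & gradient domination, one gradient step\\
Theorem~\ref{thm:local} & gradient domination, one potential, moments of the
multi-level estimator\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}\label{sec:related}

\textbf{Policy Gradient.} The transfer error comes from \citet{agarwal2021}.
\citet{liu2020} paired it with Fisher non-degeneracy, and \citet{bai2024}
carried that analysis to average rewards. Our Lemma~\ref{lem:dom} is the
average-reward form of the gradient domination inequality of
\citet[Lemma~4.7]{ding2022}. The closest result to Theorem~\ref{thm:main} is
\citet[Theorem~3.5 and Corollary~3.6]{naskar2026}. They need only
differentiability of $J$, whereas we use the smoothness that
\citet{patel2024} assume.

\textbf{Mixing Time.} \citet{dorfman2022} introduced multi-level Monte Carlo
(MLMC) as a way to adapt to an unknown mixing time. Lemma~\ref{lem:mlmc} is a
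version of their moment bounds, proved by summing covariances as in
\citet{beznosikov2023}. \citet{ganesh2025} use MLMC to obtain a faster rate for
a different algorithm with inner loops.

\textbf{Actor-Critic.} The analysis of \citet{suttle2023} builds on the
two-timescale argument of \citet{wu2020}. Stationarity at rate $T^{-1/2}$ with
proportional stepsizes is known \citep{olshevsky2023,chen2023}, through coupled
error bounds and smoothness of the critic's fixed point. \citet{huang2024}
remove the smoothness by unrolling the recursion against a frozen target. Our
distance function removes it within a single step. A squared distance is a
Moreau envelope, and such envelopes are familiar Lyapunov functions
\citep{davis2019,chen2020}, but we have not seen the distance to the graph used
in actor-critic analysis. Treating the tracker and the critic as one weighted
vector goes back to \citet{tsitsiklis1999}.

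\section{Problem Formulation}\label{sec:problem}

\subsection{Average Reward Policy Optimization}

Consider a Markov decision process with finitely many states and actions,
kernel $P$ and rewards $r(s,a)\in[0,r_{\max}]$. For a policy $\pi$ with
stationary distribution $d^\pi$, let $\E_\pi$ average over $s\sim d^\pi$,
$a\sim\pi(\cdot|s)$ and $s'\sim P(\cdot|s,a)$. Then $s'$ also has law $d^\pi$,
and the average reward is $J(\pi)=\E_\pi r$. We write $J^*=J(\pi^*)$ for the
value of the optimal policy. Any fixed comparator $\pi^*$ would do equally well.

The policies $\pi_\theta$, $\theta\in\R^q$, are positive and differentiable in
$\theta$, with score $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$. We abbreviate
$\pi_\theta$ to $\theta$ in $J(\theta)$, $d^\theta$ and $\E_\theta$. The value
function is $V_\theta(s)=\sum_{i\ge0}\E[r(s_i,a_i)-J(\theta)\mid s_0=s]$, with
actions drawn from $\pi_\theta$. The advantage and the Bellman equation are
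\begin{equation}\label{eq:bellman}
A_\theta(s,a)=r(s,a)-J(\theta)+\E[V_\theta(s')\mid s,a]-V_\theta(s),
\qquad \sum_a\pi_\theta(a|s)A_\theta(s,a)=0 .
\end{equation}

Let $P_\theta$ be the state transition matrix under $\pi_\theta$, and put
$m_\theta(k)=\max_s\norm{P_\theta^k(s,\cdot)-d^\theta}_{TV}$. The mixing time
of $\pi_\theta$ is the least $k\ge1$ with $m_\theta(k)\le1/4$. Throughout,
$\tmix$ is a deterministic bound on the mixing times of
$\pi_{\theta_1},\dots,\pi_{\theta_T}$.

\subsection{Multi-level Actor-Critic}

Fix $\Tm\ge2$. Given a function $Z(s,a,s')$ and a rollout of the current
policy, let $Z^j$ be the mean of $Z$ over the first $2^j$ transitions. Draw an
independent level $N$ with $\Pr(N=j)=2^{-j}$ for $j\ge1$. The MLMC estimate of
$Z$ is
\[
\widehat Z=Z^0+\mathbf 1\{2^N\le\Tm\}\,2^N\,(Z^N-Z^{N-1}).
\]
MAC maintains an actor $\theta_t$, a reward tracker $\eta_t$ and a critic
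$\omega_t\in\Omega$ for features with $\norm{\phi(s)}\le1$. It starts with
$\eta_1\in[0,r_{\max}]$. At step $t$ it forms the temporal difference (TD)
$\delta=r(s,a)-\eta_t+\langle\phi(s')-\phi(s),\omega_t\rangle$, draws one
rollout of $\pi_{\theta_t}$, and sets\footnote{We use the usual TD sign in the
critic update, and read the opposite sign printed by \citet{patel2024} as a
misprint. Theorem~\ref{thm:main} and Proposition~\ref{prop:step} hold with
either sign.}
\begin{equation}\label{eq:mac}
\theta_{t+1}=\theta_t+\alpha_t\,\widehat{\delta\psi_{\theta_t}},\qquad
\eta_{t+1}=\eta_t+\beta_t(\widehat r-\eta_t),\qquad
\omega_{t+1}=\Pi_\Omega\big[\omega_t+\beta_t\,\widehat{\delta\phi(s)}\big].
\end{equation}
Writing $h_t=\widehat{\delta\psi_{\theta_t}}$, the stepsizes of
\citet{patel2024} are
\begin{equation}\label{eq:steps}
\beta_t=(1+t)^{-1/2},\qquad
\alpha_t=(1+t)^{-3/4}\Big(\sum_{k\le t}\norm{h_k}^2\Big)^{-1/2}.
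\end{equation}

\section{Global Convergence Analysis}\label{sec:analysis}

\subsection{Preliminaries}

The next four assumptions are all among the hypotheses of
\citet[Theorem~1]{patel2024}. We do not need their Lipschitz conditions on
$\pi_\theta$ and $\psi_\theta$.

\begin{assumption}\label{as:erg}
Every $\pi_\theta$ induces an ergodic chain.
\end{assumption}

\begin{assumption}\label{as:reg}
We have $\norm{\psi_\theta(s,a)}\le B$ for all $\theta,s,a$, and $J$ is
$L$-smooth on $\R^q$.
\end{assumption}

\begin{assumption}\label{as:transfer}
For $\theta\in\Theta$, the minimizer $h^*_\theta$ of
$h\mapsto\E_\theta(A_\theta-\psi_\theta\cdot h)^2$ satisfies
$\E_{\pi^*}(A_\theta-\psi_\theta\cdot h^*_\theta)^2\le\Ea$.
\end{assumption}

\begin{assumption}\label{as:fisher}
There is $\mu_F>0$ such that
$F(\theta):=\E_\theta[\psi_\theta\psi_\theta^\top]\succeq\mu_FI$ for
$\theta\in\Theta$.
\end{assumption}

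\citet{patel2024} place no restriction on the parameter and do not project the
actor, so their theorem is the case $\Theta=\R^q$. This is also the explicit
convention of \citet{bai2024}, from whom they take these assumptions. Smaller
sets $\Theta$ are treated in Section~\ref{sec:local}.

\begin{lemma}[Gradient domination]\label{lem:dom}
Under Assumptions~\ref{as:erg}--\ref{as:fisher}, every $\theta\in\Theta$
satisfies
\[
J^*-J(\theta)\le\sqrt{\Ea}+\frac{B}{\mu_F}\norm{\nabla J(\theta)} .
\]
\end{lemma}

\begin{proof}
Average the advantage in \eqref{eq:bellman} under $\E_\pi$. The two value terms
cancel, leaving
\begin{equation}\label{eq:pd}
J(\pi)-J(\theta)=\E_\pi A_\theta .
\end{equation}
For $\pi=\pi_y$, the Bellman equation turns the right side into
$\sum_{s,a}d^y(s)(\pi_y-\pi_\theta)(a|s)A_\theta(s,a)$. As $y\to\theta$ we have
$d^y\to d^\theta$, since each limit point is stationary for $\pi_\theta$. Hence
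\begin{equation}\label{eq:pg}
\nabla J(\theta)=\E_\theta[A_\theta\psi_\theta]=F(\theta)h^*_\theta ,
\end{equation}
where the second equality is the normal equation for $h_\theta^*$. Thus
$\norm{h^*_\theta}\le\norm{\nabla J(\theta)}/\mu_F$. Now \eqref{eq:pd} with
$\pi=\pi^*$ and Cauchy--Schwarz give
\[
J^*-J(\theta)=\E_{\pi^*}[A_\theta-\psi_\theta\cdot h^*_\theta]
+\E_{\pi^*}[\psi_\theta]\cdot h^*_\theta\le\sqrt{\Ea}+B\norm{h^*_\theta}.
\qedhere
\]
\end{proof}

\subsection{Global Convergence Guarantee}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:erg}--\ref{as:fisher} hold with $\Theta=\R^q$. Then any
random parameters $\theta_1,\dots,\theta_T$ satisfy
\[
J^*-\frac1T\sum_{t=1}^T\E J(\theta_t)\le\sqrt{\Ea}.
\]
In particular, MAC satisfies \eqref{eq:target}, with the stepsizes
\eqref{eq:steps} or any others.
\end{theorem}

\begin{proof}
Let $\underline J=\inf_\theta J(\theta)\ge0$. By smoothness, one step downhill
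gives
\begin{equation}\label{eq:down}
\underline J\le J\big(\theta-\tfrac1L\nabla J(\theta)\big)
\le J(\theta)-\tfrac1{2L}\norm{\nabla J(\theta)}^2 .
\end{equation}
So $\nabla J\to0$ along any sequence on which $J\to\underline J$. Applying
Lemma~\ref{lem:dom} along such a sequence yields
$J^*-\underline J\le\sqrt{\Ea}$. Finally, $J(\theta_t)\ge\underline J$ for every
$t$.
\end{proof}

\noindent\textbf{Remark.} The proof of \eqref{eq:target} is now complete, and
it never used the algorithm. As \citet{naskar2026} stress, a bound of this
kind cannot certify any improvement on the initial policy. We therefore also
prove a version that does describe the progress of MAC.

\subsection{Convergence under Localized Assumptions}\label{sec:local}

We now let $\Theta$ be arbitrary. The critic then matters, and we need the usual
conditions on it. Put $M_\theta=\E_\theta[\phi(s)(\phi(s)-\phi(s'))^\top]$.

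\begin{assumption}\label{as:critic}
There is $\lambda\in(0,1]$ with $w^\top M_\theta w\ge\lambda\norm w^2$ for all
$w$ and $\theta$. The TD fixed point
$\omega^*(\theta)=M_\theta^{-1}\E_\theta[(r-J(\theta))\phi(s)]$ is
$L_\omega$-Lipschitz and takes values in the compact convex set $\Omega$.
\end{assumption}

This is the setting of \citet{wu2020}, who derive the Lipschitz property from
uniform ergodicity. As in \citet{patel2024}, the critic error is
$\Ec=\sup_\theta\big(\E_\theta(\phi(s)\cdot\omega^*(\theta)-V_\theta(s))^2\big)^{1/2}$.
The mixing time enters the analysis through the following lemma, proved in
Appendix~\ref{app:mlmc}.

\begin{lemma}\label{lem:mlmc}
If $\norm Z\le G$ and $\pi_\theta$ has mixing time $\tau$, then from any
initial state
\[
\norm{\E\widehat Z-\E_\theta Z}\le\frac{8G\tau}{\Tm},\qquad
\E\norm{\widehat Z}^2\le42\,G^2\tau\log_2\Tm .
\]
\end{lemma}

\begin{theorem}\label{thm:local}
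Let Assumptions~\ref{as:erg}, \ref{as:reg} and~\ref{as:critic} hold. There are
$c_0,C>0$, depending only on $B$, $L$, $r_{\max}$, $\lambda$ and
$\max_{\omega\in\Omega}\norm\omega$, such that MAC with $\beta_t=(1+t)^{-1/2}$,
$\alpha_t=c\beta_t$ and $0<c\le c_0/(1+L_\omega)$ satisfies
\begin{equation}\label{eq:stat}
\frac1T\sum_{t=1}^T\E\norm{\nabla J(\theta_t)}^2\le\rho:=
C\left(\frac{c^{-1}+\tmix\log_2\Tm\,\log(1+T)}{\sqrt T}
+\frac{\tmix}{\Tm}+(\Ec)^2\right).
\end{equation}
If Assumptions~\ref{as:transfer} and~\ref{as:fisher} also hold on a set
$\Theta\subseteq\R^q$, then
\begin{equation}\label{eq:glob}
J^*-\frac1T\sum_{t=1}^T\E J(\theta_t)\le\sqrt{\Ea}+\frac B{\mu_F}\sqrt\rho
+\frac{r_{\max}}T\sum_{t=1}^T\Pr(\theta_t\notin\Theta).
\end{equation}
\end{theorem}

Appendix~\ref{app:local} contains the full proof.

\medskip
\noindent\textit{Proof sketch.} Measure the actor in units of $c$, so that all
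three variables move with stepsize $\beta_t$. In these units the targets
$J(\theta)$ and $\omega^*(\theta)$ trace a nearly flat graph. The displacement
from the nearest point of that graph is therefore almost the tracking error.
Unlike the squared tracking error, the squared distance to a set always has a
quadratic upper bound, obtained by keeping the old nearest point. We subtract a
multiple of $J$ from it and argue as for stochastic gradient descent.

\medskip
\noindent\textbf{Remark.} When the iterates stay in $\Theta$, \eqref{eq:glob}
has the form \eqref{eq:target}, with a constant factor on $\Ec$ and without the
term that grows with $\Tm$. The choice $c=1/\log_2\Tm$ requires no knowledge of
the problem. If it violates the condition on $c$, then
$\Tm<2^{(1+L_\omega)/c_0}$. In that case \eqref{eq:stat} still holds, because
$\nabla J$ is bounded, but with a constant exponential in $L_\omega$. As in
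\eqref{eq:target}, the factor $\sqrt{\tmix}$ describes the explicit dependence
only, since $L$, $1/\lambda$ and $L_\omega$ may be large for slowly mixing
chains.

\medskip
\noindent\textbf{Discussion on the Stepsize.} The schedule \eqref{eq:steps}
multiplies the AdaGrad normalization by a square-summable sequence. This keeps
the actor close to its starting point, as we show in Appendix~\ref{app:step}.

\begin{proposition}\label{prop:step}
There is an instance with $q=1$, $\tmix=1$ and $\Ea=\Ec=0$ that satisfies
Assumptions~\ref{as:erg}--\ref{as:transfer} and~\ref{as:critic} on all of $\R$
and has the following property. For some absolute constant $K$ and all
$2\le\Tm\le T$, every run of MAC with the stepsizes \eqref{eq:steps} has
\[
J^*-J(\theta_t)\ \ge\ J'(\theta_t)=F(\theta_t)\ \ge\ e^{-K\sqrt{\log T}}
\qquad(1\le t\le T).
\]
\end{proposition}

Take $\Tm=\lceil\sqrt T\rceil$ and let $\Theta$ be the set of possible iterates.
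The gap, the gradient and $\mu_F$ are then all $T^{-o(1)}$. The bounds
\eqref{eq:stat} and \eqref{eq:glob} would be $T^{-1/2+o(1)}$ and
$T^{-1/4+o(1)}$, so both fail for the stepsizes \eqref{eq:steps}.
Theorem~\ref{thm:main} is unaffected, because $\inf_{\theta\in\R}F(\theta)=0$ in
this instance.

\section{Conclusion and Further Work}

Under its stated hypotheses, the global optimality theorem for MAC follows from
gradient domination and one gradient step. Under localized hypotheses the same
rate follows from one potential, once the actor stepsize is made proportional
to that of the critic. The potential needs only a Lipschitz fixed point, so it
may shorten other analyses of coupled stochastic recursions. It would also be
useful to choose the ratio $c$ adaptively, at a cost polynomial in $L_\omega$.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2021)]{agarwal2021}
Agarwal, A., Kakade, S.~M., Lee, J.~D., and Mahajan, G.
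On the theory of policy gradient methods: Optimality, approximation, and
distribution shift. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Bai et~al.(2024)]{bai2024}
Bai, Q., Mondal, W.~U., and Aggarwal, V.
Regret analysis of policy gradient algorithm for infinite horizon average
reward Markov decision processes. In \emph{AAAI}, 2024. arXiv:2309.01922.

\bibitem[Beznosikov et~al.(2023)]{beznosikov2023}
Beznosikov, A., Samsonov, S., Sheshukova, M., Gasnikov, A., Naumov, A., and
Moulines, E. First order methods with Markovian noise: From acceleration to
variational inequalities. In \emph{NeurIPS}, 2023.

\bibitem[Chen \& Zhao(2023)]{chen2023}
Chen, X. and Zhao, L.
Finite-time analysis of single-timescale actor-critic. In \emph{NeurIPS}, 2023.
arXiv:2210.09921.

\bibitem[Chen et~al.(2020)]{chen2020}
Chen, Z., Maguluri, S.~T., Shakkottai, S., and Shanmugam, K.
Finite-sample analysis of stochastic approximation using smooth convex
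envelopes. arXiv:2002.00874, 2020.

\bibitem[Davis \& Drusvyatskiy(2019)]{davis2019}
Davis, D. and Drusvyatskiy, D.
Stochastic model-based minimization of weakly convex functions.
\emph{SIAM Journal on Optimization}, 29(1), 2019.

\bibitem[Ding et~al.(2022)]{ding2022}
Ding, Y., Zhang, J., and Lavaei, J.
On the global optimum convergence of momentum-based policy gradient.
In \emph{AISTATS}, 2022. arXiv:2110.10116.

\bibitem[Dorfman \& Levy(2022)]{dorfman2022}
Dorfman, R. and Levy, K.~Y.
Adapting to mixing time in stochastic optimization with Markovian data.
In \emph{ICML}, 2022.

\bibitem[Ganesh et~al.(2025)]{ganesh2025}
Ganesh, S., Mondal, W.~U., and Aggarwal, V.
A sharper global convergence analysis for average reward reinforcement learning
via an actor-critic approach. In \emph{ICML}, 2025. arXiv:2407.18878.

\bibitem[Huang et~al.(2024)]{huang2024}
Huang, Y., Wu, Z., Ma, S., and Ling, Q.
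Single-timescale multi-sequence stochastic approximation without fixed point
smoothness: Theories and applications. arXiv:2410.13743, 2024.

\bibitem[Levin \& Peres(2017)]{levin2017}
Levin, D.~A. and Peres, Y.
\emph{Markov Chains and Mixing Times}. Second edition, AMS, 2017.

\bibitem[Liu et~al.(2020)]{liu2020}
Liu, Y., Zhang, K., Ba\c{s}ar, T., and Yin, W.
An improved analysis of (variance-reduced) policy gradient and natural policy
gradient methods. In \emph{NeurIPS}, 2020.

\bibitem[Naskar et~al.(2026)]{naskar2026}
Naskar, A., Ganesh, S., Saxena, N., Mondal, W.~U., and Aggarwal, V.
Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for
policy optimization. arXiv:2612.38297, 2026.

\bibitem[Olshevsky \& Gharesifard(2023)]{olshevsky2023}
Olshevsky, A. and Gharesifard, B.
A small gain analysis of single timescale actor critic.
\emph{SIAM Journal on Control and Optimization}, 61(2), 2023. arXiv:2203.02591.

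\bibitem[Patel et~al.(2024)]{patel2024}
Patel, B., Suttle, W.~A., Koppel, A., Aggarwal, V., Sadler, B.~M., Bedi, A.~S.,
and Manocha, D. Towards global optimality for practical average reward
reinforcement learning without mixing time oracles. In \emph{ICML}, 2024.
arXiv:2403.11925.

\bibitem[Suttle et~al.(2023)]{suttle2023}
Suttle, W.~A., Bedi, A.~S., Patel, B., Sadler, B.~M., Koppel, A., and
Manocha, D. Beyond exponentially fast mixing in average-reward reinforcement
learning via multi-level Monte Carlo actor-critic. In \emph{ICML}, 2023.
arXiv:2301.12083.

\bibitem[Tsitsiklis \& Van~Roy(1999)]{tsitsiklis1999}
Tsitsiklis, J.~N. and Van~Roy, B.
Average cost temporal-difference learning. \emph{Automatica}, 35(11), 1999.

\bibitem[Wu et~al.(2020)]{wu2020}
Wu, Y., Zhang, W., Xu, P., and Gu, Q.
A finite-time analysis of two time-scale actor-critic methods.
In \emph{NeurIPS}, 2020.

\end{thebibliography}

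\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:mlmc}}\label{app:mlmc}

We use the textbook bound $m_\theta(k)\le2^{-\lfloor k/\tau\rfloor}$
\citep[Section~4.5]{levin2017}, which gives $\sum_{k\ge0}m_\theta(k)\le2\tau$.
Let $Y_i=Z(s_i,a_i,s_{i+1})-\E_\theta Z$, so that $\norm{Y_i}\le2G$. By the
Markov property, for every $i\ge0$,
\begin{equation}\label{eq:cov}
\sum_{k>i}\big\lVert\E[Y_k\mid s_1,a_1,\dots,s_{i+1}]\big\rVert
\le\sum_{k>i}2G\,m_\theta(k-i-1)\le4G\tau .
\end{equation}
Put $n=\lfloor\log_2\Tm\rfloor$. Averaging over the level telescopes to
$\E\widehat Z=\E Z^n$. By \eqref{eq:cov} with $i=0$, the bias is at most
$4G\tau/2^n\le8G\tau/\Tm$.

Next, $2^j(Z^j-Z^{j-1})=\sum_{i\le2^j}\pm Y_i$, with minus signs on the first
half. Expanding the square and using \eqref{eq:cov} bounds its second moment by
$2^j(4G^2+2\cdot2G\cdot4G\tau)\le20G^2\tau2^j$. Hence
\[
\E\norm{\widehat Z}^2\le2G^2+2\sum_{j=1}^n2^{-j}\cdot20G^2\tau2^j
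\le42G^2\tau n .\qquad\qed
\]

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

Below, $C$ may change from line to line and depends only on the quantities
listed in the theorem. By \eqref{eq:down}, $\norm{\nabla J}^2\le2Lr_{\max}$
everywhere. Set
\[
x=(\eta/\lambda,\ \omega),\qquad
x^*(\theta)=(J(\theta)/\lambda,\ \omega^*(\theta)),\qquad z=(\theta/c,\ x).
\]
The map $x^*$ is $\ell$-Lipschitz with $\ell=L_\omega+\sqrt{2Lr_{\max}}/\lambda$.
We take $c_0$ small enough that $c\le1$ and $c\ell\le1$. The updates
\eqref{eq:mac} become
\[
z_{t+1}=\Pi(z_t+\beta_t\widehat Z),\qquad Z=(H,U),\qquad
H=\delta\psi_\theta,\qquad U=\big((r-\eta)/\lambda,\ \delta\phi(s)\big),
\]
where $\Pi$ projects onto $\R^q\times\R\times\Omega$. Fix a step $t$, condition
on everything before its rollout, and drop the index. Write
\[
e=(e_\eta,e_\omega)=x-x^*(\theta),\qquad
D^2=\norm{\nabla J(\theta)}^2+\norm e^2 .
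\]

\paragraph{The mean direction.}
Let bars denote $\E_\theta$. The definition of $\omega^*$ gives
$\bar U=-(e_\eta,\ M_\theta e_\omega+\lambda e_\eta\bar\phi)$. Since
$\E_\theta[\psi_\theta\mid s]=0$, \eqref{eq:pg} gives
$\bar H-\nabla J=\E_\theta[(\phi(s')\cdot\omega-V_\theta(s'))\psi_\theta]$.
Using $\lambda\le1$ and $s'\sim d^\theta$, we get
\begin{equation}\label{eq:mean}
\langle e,\bar U\rangle\le-\lambda\norm e^2+\lambda|e_\eta|\norm{e_\omega}
\le-\tfrac\lambda2\norm e^2,\qquad
\norm{\bar H-\nabla J}\le B(\norm e+\Ec).
\end{equation}
The second bound implies
$-\langle\nabla J,\bar H\rangle\le-\frac12\norm{\nabla J}^2+B^2\norm e^2+B^2(\Ec)^2$.
With $\kappa=\lambda/(1+2B^2)$, it follows that
\begin{equation}\label{eq:ideal}
\big\langle(-\kappa\nabla J,\ e),\ \bar Z\big\rangle
\le-\tfrac\kappa2D^2+\kappa B^2(\Ec)^2 .
\end{equation}
The same formulas give $\norm{\bar Z}\le C(D+\Ec)$. Also $\norm Z\le C(1+D)$ on
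every transition, because $Z$ is affine in $x$ with bounded coefficients and
$x^*$ is bounded.

\paragraph{The potential.}
Let $\Gamma=\{(y/c,\ x^*(y)):y\in\R^q\}$, a closed set, and define
\[
\Phi(z)=\tfrac12\dist(z,\Gamma)^2-\tfrac\kappa cJ(\theta).
\]
Let $z_\Gamma$ be a nearest point of $\Gamma$, and write $z-z_\Gamma=(p,w)$ with
$p\in\R^q$. Comparison with the point $(\theta/c,x^*(\theta))\in\Gamma$ gives
$\norm p^2+\norm w^2\le\norm e^2$. The Lipschitz property gives
$\norm{w-e}\le c\ell\norm p\le c\ell\norm e$. Hence
$\norm p^2\le\norm e^2-\norm w^2\le2\norm e\cdot c\ell\norm p$, so
$\norm p\le2c\ell\norm e$. The vector $g=(p-\kappa\nabla J,\ w)$ therefore
satisfies
\begin{equation}\label{eq:normal}
\norm{g-(-\kappa\nabla J,\ e)}\le3c\ell D,\qquad \norm g\le2D .
\end{equation}
Since $\Pi$ is nonexpansive and fixes $\Gamma$, we have
$\dist(\Pi(z+v),\Gamma)\le\norm{z+v-z_\Gamma}$ for every $v$. Expanding the
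square and using the smoothness of $J$ with $\kappa c\le1$,
\begin{equation}\label{eq:upper}
\Phi(\Pi(z+v))\le\Phi(z)+\langle g,v\rangle+\tfrac{1+L}2\norm v^2 .
\end{equation}

\paragraph{One step.}
Put $\Lambda=\tmix\log_2\Tm$ and $\Delta_t=\beta_t\Lambda+\tmix/\Tm$, and let
$\E_t$ be the conditional expectation. By \eqref{eq:ideal} and
\eqref{eq:normal},
\[
\langle g,\bar Z\rangle\le-\tfrac\kappa2D^2+Cc\ell D^2+C(\Ec)^2 .
\]
By Lemma~\ref{lem:mlmc} with $G=C(1+D)$,
\[
\langle g,\E_t\widehat Z-\bar Z\rangle
+\tfrac{1+L}2\beta_t\E_t\norm{\widehat Z}^2\le C(1+D^2)\Delta_t .
\]
Taking $v=\beta_t\widehat Z$ in \eqref{eq:upper}, we obtain a constant
$C_1\ge1$ such that
\begin{equation}\label{eq:drift}
\E_t\Phi(z_{t+1})\le\Phi(z_t)
-\beta_t\Big[\tfrac\kappa2-C_1(c\ell+\Delta_t)\Big]D_t^2
+C_1\beta_t\big(\Delta_t+(\Ec)^2\big).
\end{equation}

\paragraph{Summation.}
Let $\epsilon=\kappa/(12C_1)$ and $t_0=\lceil(\Lambda/\epsilon)^2\rceil$, and
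decrease $c_0$ so that $c\ell\le\epsilon$. If $\tmix/\Tm>\epsilon$ or $t_0>T$,
then \eqref{eq:stat} follows from $\norm{\nabla J}^2\le2Lr_{\max}$. Otherwise
the bracket in \eqref{eq:drift} is at least $\kappa/4$ for $t\ge t_0$.

The tracker $\eta_{t_0}$ is a fixed convex combination of $\eta_1$ and MLMC
estimates of $r$, so $\E\eta_{t_0}^2\le C\Lambda$ by Lemma~\ref{lem:mlmc}. As
$\Omega$ is bounded and $\Phi\le\frac12\norm e^2$, this gives
$\E\Phi(z_{t_0})\le C\Lambda$. Moreover $\Phi\ge-r_{\max}/c$. Sum
\eqref{eq:drift} from $t_0$ to $T$, using $\sum_{t\le T}\beta_t^2\le\log(1+T)$
and $\sum_{t\le T}\beta_t\le2\sqrt T$:
\[
\beta_T\sum_{t=t_0}^T\E D_t^2\le C\Big(c^{-1}+\Lambda\log(1+T)
+\sqrt T\,\big(\tmix/\Tm+(\Ec)^2\big)\Big).
\]
Divide by $T\beta_T\ge\sqrt{T/2}$. The steps before $t_0$ add at most
$2Lr_{\max}t_0/T\le2Lr_{\max}\sqrt{t_0/T}\le C\Lambda/\sqrt T$ to the left side
of \eqref{eq:stat}, which proves that bound.

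For \eqref{eq:glob}, use Lemma~\ref{lem:dom} when $\theta_t\in\Theta$ and
$J^*-J(\theta_t)\le r_{\max}$ otherwise. Then average and apply Jensen's
inequality to the gradient term. \qed

\section{Proof of Proposition~\ref{prop:step}}\label{app:step}

Take states $s\in\{-1,1\}$, actions $a\in\{0,1\}$, a uniformly random next state
and reward $r=a$. Let $\phi(s)=s$, $\Omega=[-1,1]$ and
$\pi_\theta(1|s)=p_\theta=(1+e^{-\theta})^{-1}$. The optimal policy always plays
$1$, so $J^*=1$. Direct computation gives
\[
J=p_\theta,\quad V_\theta=0,\quad A_\theta=\psi_\theta=a-p_\theta,\quad
J'=F=p_\theta(1-p_\theta),\quad M_\theta=1,\quad\omega^*=0 .
\]
The stated assumptions follow, with $\tmix=1$ and both approximation errors
zero.

Start at $\theta_1=\omega_1=0$ and $\eta_1=1/2$. Every transition of the first
rollout has $\delta\psi=(a-1/2)^2$, so $h_1=1/4$. The MLMC estimate of a function
bounded by $G$ is bounded by $(1+\Tm)G\le2TG$. Hence $|\eta_t|\le2T$,
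$|\delta|\le4T$ and $|h_t|\le8T^2$. The sums $S_t=\sum_{k\le t}h_k^2$ thus lie in
$[1/16,\,64T^5]$ for $t\le T$. Since $h_k^2/S_k\le\log(S_k/S_{k-1})$ for
$k\ge2$, Cauchy--Schwarz gives
\[
\theta_t^2\le\sum_{k\ge1}(1+k)^{-3/2}\cdot\sum_{k\le T}\frac{h_k^2}{S_k}
\le2\big(1+\log(1024\,T^5)\big).
\]
The claim follows from
$J^*-J(\theta)=1-p_\theta\ge p_\theta(1-p_\theta)\ge\frac14e^{-|\theta|}$. \qed

\end{document}
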